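# ARMA ESTIMATORS OF PROBABILITY DENSITIES FROM THE UNREGULARIZED SHANKS TRANSFORM

Claude

*Autonomous unpublished manuscript*

The Shanks transform $e_p$, or diagonal Padé approximant, is studied when it is applied directly to random data. Suppose that the noise has a smooth law and a geometric scale, and that the biases are, up to sign, the moments of a positive measure on the line. The error is then, in probability, within a factor $O(p^3)$ of an optimally regularized bound, although the transform involves no regularization. A weaker inequality holds for arbitrary biases.

Two applications are made to densities that are bounded above and away from zero. At a point of smoothness $\beta>1/2$, the transform of the empirical Fourier series with $p\asymp n^{1/(2\beta+1)}$ attains the minimax rate in probability. It does so even beside a fixed number of rational peaks of width $1/p$, where every linear estimator loses a logarithmic factor. At an endpoint where the density differs from its limit by a one-signed mixture of powers, a transform of histogram estimates attains the minimax exponent without knowing the set of powers.

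*Key words and phrases.* Probability density estimation, Shanks transform, Padé approximant, generalized jackknife, oracle inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\pi]$, and put

$$\phi_j=\int_0^\pi f(y)\cos jy\,dy,\qquad \hat\phi_j=n^{-1}\sum_{i=1}^n\cos jX_i .$$

Hart (1987, 1988) found that attaching a geometric tail of ratio $\alpha$ to a truncated cosine series can improve upon the optimal window of Watson (1969). The tail is suggested by the $e_1$-transform, which prescribes $\alpha=\phi_{m+1}/\phi_m$. The $e_p$-transform of Shanks (1955) leads in the same way to the ARMA approximators of Hart and Gray (1985).

Hart's theorems concern a nonrandom $\alpha$, and hence a linear estimator. The attraction of the $e_p$-transform, however, is that it finds its parameters in the sequence to which it is applied. We ask whether it can be applied to the estimates themselves, with $p$ large.

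There is good reason for doubt. The transform is a ratio of Hankel determinants that are typically very ill conditioned. Noise creates spurious poles (Gilewicz and Pindor 1999), and Costin, Dunne and Meynig (2022) locate the resulting breakdown at an order proportional to the logarithm of the inverse noise level. The usual remedy is to discard small singular values (Gonnet, Güttel and Trefethen 2013). The closest error bounds under noise known to us are for related procedures with a ridge penalty (Scieur, d'Aspremont and Bach 2020) or a threshold (Epperly, Lin and Nakatsukasa 2022). On the other hand, Bessis (1996) and Wagman (2024) report that fits of high order work well once spurious poles are set aside. We know of no comparable bound for the unmodified transform of growing order, and of no consistency theorem for the corresponding density estimator.

We show that noise with a smooth law supplies the regularization. For the simplest case, let

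$$S_j=\theta+\int\lambda^j\,d\nu(\lambda)+\xi_j,\qquad j=0,\dots,2p,$$

where $\nu$ is a positive measure on the line and the $\xi_j$ are independent $N(0,\sigma^2)$. Theorem 1 gives, with an absolute constant $C$,

$$\big(\mathrm E|e_p(S)-\theta|^{1/2}\big)^2\le Cp^3\min_{\deg B\le p,\ B(1)=1}\Big\{\int B^2d\nu+\sigma\sum_jB_j^2\Big\}.\tag{1.1}$$

The penalty on the right is set at the true noise level, which the transform is never told. The minimum does not increase with $p$, so continuing far past the order of breakdown costs only a power of $p$.

The proof uses the fact that the gradient of $e_p$ is the square of the polynomial that determines its error. The gradient is controlled by a weak-type bound for logarithmic derivatives in the tradition of Boole and Loomis (1946). The use of low-rank perturbations together with fractional moments is borrowed from Aizenman and Molchanov (1993).

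The estimators are defined in Section 2, and the general inequality is proved in Section 3. Section 4 treats the ARMA estimator, for which the factor $p^3$ can be removed entirely. Section 5 concerns the estimation of $f(0)$, the problem of line transect sampling that partly motivated Hart. Section 6 records the limits of the results, and two proofs are deferred to the Appendix.

## 2. The Proposed Estimators

For complex numbers $S=(S_0,\dots,S_{2p})$ and a polynomial $W(\lambda)=\sum_{j\le 2p}w_j\lambda^j$, write $S[W]=\sum w_jS_j$. When the $S_j$ estimate a common quantity and $W(1)=1$, this is a generalized jackknife in the sense of Schucany, Gray and Owen (1971). The Shanks transform is

$$e_p(S)=\frac{\det(S_{i+j})_{0\le i,j\le p}}{\det(\Delta^2S_{i+j})_{0\le i,j<p}},\qquad \Delta^2S_j=S_{j+2}-2S_{j+1}+S_j.\tag{2.1}$$

Let $\mathcal B_p$ be the set of polynomials $B$ of degree at most $p$ with $B(1)=1$. The *rank* of a sequence $d$ will mean the rank of $(d_{i+j})_{0\le i,j\le p}$. The following algebraic facts belong to classical Padé theory (see Baker and Graves-Morris 1996).

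**Lemma 1.** Suppose that the denominator in (2.1) is not zero. Fix $\theta$ and put $T=e_p(S)-\theta$. There is a $q\in\mathcal B_p$, real if $S$ is real, such that

$$T=(S-\theta)[qB]\qquad\text{for every }B\in\mathcal B_p.\tag{2.2}$$

The derivative of $T$ in a direction $d$ is $d[q^2]$. If $d$ has rank at most $r$, then $e_p(S+td)-\theta$ is a ratio of two polynomials in $t$ of degree at most $r$.

Proof: The numerator of (2.1) is the determinant of the bilinear form $(u,v)\mapsto S[uv]$ on polynomials of degree at most $p$. The basis $1,\ \lambda-1,\ \dots,\ \lambda^{p-1}(\lambda-1)$ gives the same determinant, and its last $p$ elements give the denominator. Hence there is a unique $q\in\mathcal B_p$ with $S[qv]=0$ whenever $\deg v\le p$ and $v(1)=0$.

Replacing the first basis element by $q$ shows that $e_p(S)=S[q^2]=S[qB]$, which is (2.2). The derivative of $q$ in any direction vanishes at $\lambda=1$, so the derivative of $S[q^2]$ is $d[q^2]$. Finally, a perturbation of rank $r$ makes each determinant a polynomial of degree at most $r$ in $t$. ∎

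Thus the transform is a jackknife with random weights $qB$, in which we are free to choose the factor $B$.

Let $\hat F_j(x)=\sum_{l=1}^j\hat\phi_le^{ilx}$, with $\hat F_0=0$. Our first estimator is

$$\hat f_n(x;p)=\pi^{-1}\big[1+2\,\mathrm{Re}\;e_p\big(\hat F_0(x),\dots,\hat F_{2p}(x)\big)\big].\tag{2.3}$$

The transform here is the $[p/p]$ Padé approximant of $\sum\hat\phi_lz^l$ at $z=e^{ix}$. So (2.3) has the form of an ARMA$(p,p)$ spectrum, though it need not be positive. For $p=1$ it is Hart's estimator with $m=1$ and $\alpha=\hat\phi_2/\hat\phi_1$.

The denominator in (2.3) is a nonzero polynomial in the $\hat\phi_l$, as is seen by taking $\hat\phi_p=1$ and the others zero. For $n\ge2p$ the analytic map from the sample to $(\hat\phi_1,\dots,\hat\phi_{2p})$ has full rank somewhere. The estimator is therefore defined almost surely at each $x$.

For the second estimator let $\ell=\log n$, $\tau=1/\ell$ and $p=\lfloor\ell^2/2\rfloor$. Let $n_j$ be the number of observations in the cell $(e^{-(j+1)\tau},e^{-j\tau}]$, and let $h_j$ be the length of that cell. To break ties take independent $U_j$, uniform on $(-\frac12,\frac12)$. Define

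$$\hat\theta_n=e_p(S_0,\dots,S_{2p}),\qquad S_j=\frac{n_j+U_j}{nh_j}.\tag{2.4}$$

This estimator of $f(0)$ uses all cells down to a distance of about $1/n$ from the origin. It has no smoothing parameter.

## 3. The Error of the $e_p$-Transform

Let $Y$ be a real random vector. Let $\chi$ be a random variable with values in $[0,1]$, which will serve to discard a rare event. We measure the smoothness of the law of $Y$ by the seminorm

$$\mathcal I(d)=\sup_H\ \mathrm E\,[\chi\,\partial_dH(Y)],$$

where $H$ ranges over smooth functions with $|H|\le1$ and bounded gradient. For $\chi=1$ this is the total variation of the derivative of the law in the direction $d$. In particular, $\mathcal I(d)\le|d|/\sigma$ if $Y$ is the sum of an $N(0,\sigma^2I)$ vector and an independent vector.

**Lemma 2.** Let $S$ be an affine function of $Y$ for which (2.1) is defined almost surely, and let $\theta$ be nonrandom. Suppose that moving $Y$ in the direction $d$ moves $S$ in a direction $\tilde d$ of rank at most 3. Then for $u>0$,

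$$\mathrm E\big[\chi\,\mathbf 1\{|\tilde d[q^2]|>u|T|\}\big]\le36\,\mathcal I(d)/u .$$

Proof: Let $O$ be the open set of values of $Y$ at which (2.1) is defined and $|\partial_dT|>u|T|$. On a line $y+td$ that meets $O$, the function $T$ is a nonzero ratio of polynomials of degree at most 3. Thus $|T'/T|\le\sum|t-t_i|^{-1}$ for at most six complex numbers $t_i$. The values of $t$ with $y+td\in O$ lie within $6/u$ of the $t_i$, and so have measure at most $72/u$.

Let $0\le a\le\mathbf 1_O$ be smooth with compact support, and put

$$H(y)=\int_{-\infty}^0a(y+td)\,dt-36/u.$$

Then $|H|\le36/u$ and $\partial_dH=a$, so $\mathrm E[\chi a(Y)]\le36\,\mathcal I(d)/u$. Now let $a$ increase to $\mathbf 1_O$. ∎

The constant in Lemma 2 does not depend on $p$.

**Theorem 1.** Let $S_j=\theta+b_j+\xi_j$, $0\le j\le2p$, be real random variables with a joint density, where $\theta$ and the $b_j$ are nonrandom. Take $Y=S$ and $\chi=1$, and let $u_j$ be the $j$th coordinate vector. Suppose that for some $R,\sigma>0$ and $\kappa\ge1$,

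$$(\mathrm E\,\xi_j^4)^{1/4}\le\kappa\sigma R^j,\qquad\mathcal I(u_j)\le(\sigma R^j)^{-1},\qquad 0\le j\le 2p.\tag{3.1}$$

Write $\|B\|^2=\sum|B_j|^2R^{2j}$ and $T=e_p(S)-\theta$. The following hold with an absolute constant $C$.

(a) If $(b_j)$ or $(-b_j)$ consists of the moments of a positive measure $\nu$ on the real line, then

$$\big(\mathrm E|T|^{1/2}\big)^2\le C\kappa^2p^3\inf_{B\in\mathcal B_p}\Big\{\int|B|^2d\nu+\sigma\|B\|^2\Big\}.$$

(b) For arbitrary $b_j$,

$$\big(\mathrm E|T|^{1/2}\big)^2\le C\kappa^2p^3\inf_{B\in\mathcal B_p}\Big\{\frac1\sigma\Big(\sum_{i=0}^pR^{-i}\,|b[\lambda^iB]|\Big)^2+\sigma\|B\|^2\Big\}.$$

Proof: We may work on the event $T\neq0$. Let $N=2p+1$ and $\lambda_k=Re^{2\pi ik/N}$ for $0\le k<N$. The real and imaginary parts of the sequence $(\lambda_k^j)_j$ have rank at most 2, and by (3.1) their seminorms are at most $N/\sigma$. Applying Lemma 2 to both gives

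$$|q(\lambda_k)|=Z_k\,(N|T|/\sigma)^{1/2},\qquad \mathrm P(Z_k^2>t)\le144/t.\tag{3.2}$$

In particular $\mathrm EZ_k^{4/3}\le C$.

Put $\eta_k=N^{-1}\sum_j\xi_j\lambda_k^{-j}$. Then $\xi[W]=\sum_k\eta_kW(\lambda_k)$ for $\deg W\le 2p$, and $(\mathrm E|\eta_k|^4)^{1/4}\le\kappa\sigma$. Fix $B\in\mathcal B_p$. By (2.2) and (3.2),

$$|T|\le|b[qB]|+A|T|^{1/2},\qquad A=(N/\sigma)^{1/2}\sum_k|\eta_k|Z_k|B(\lambda_k)|.\tag{3.3}$$

Since $\sum_k|B(\lambda_k)|\le N\|B\|$, Hölder's inequality gives $\mathrm EA\le C\kappa N^{3/2}\sigma^{1/2}\|B\|$.

For (a), use (2.2) again with $q$ in place of $B$. As $q$ is real,

$$\int|q|^2d\nu=|T-\xi[q^2]|\le A_1^2|T|,\qquad A_1=1+(N/\sigma)^{1/2}\sum_k|\eta_k|^{1/2}Z_k,$$

and $\mathrm EA_1\le C\kappa^{1/2}N^{3/2}$. By the Cauchy–Schwarz inequality,

$$|b[qB]|\le A_1|T|^{1/2}\Big(\int|B|^2d\nu\Big)^{1/2}.$$

Insert this in (3.3), divide by $|T|^{1/2}$ and take expectations.

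For (b), write $b[qB]=\sum_iq_i\,b[\lambda^iB]$ and note that

$$R^i|q_i|\le N^{-1}\sum_k|q(\lambda_k)|=(N\sigma)^{-1/2}|T|^{1/2}\sum_kZ_k.$$

The proof is finished in the same way. ∎

The noise in Theorem 1 need not be independent, centered or Gaussian. When the $\xi_j$ are independent $N(0,\sigma^2R^{2j})$ and $B$ is real, the jackknife $S[B^2]$ in case (a) has absolute bias $\int B^2d\nu$ and standard deviation $\sigma\|B^2\|\ge\sigma\|B\|^2$. Part (a) therefore compares the transform with the best such jackknife, chosen with knowledge of $\nu$, $R$ and $\sigma$.

The ratio of squared bias to noise in (b) cannot be avoided. For $p=1$, $b=(\delta,0,-\delta)$ and small noise, $T$ is close to $-\delta^2/(\xi_0-2\xi_1+\xi_2)$. Thus less noise can mean a larger error.

Conversely, adding noise can produce convergence. Suppose that $b_j=O(R^j)$ is real with $R<1$, and add independent $N(0,R^{2j})$ errors. Part (b) with $B=\lambda^p$ gives the bound $O(p^5R^{2p})$. By the Borel–Cantelli lemma, $\limsup_p|e_p(S)-\theta|^{1/(2p)}\le R$ almost surely. By contrast, the exact diagonal Padé approximants of an entire function can be unbounded at every nonzero point (Wallin 1974).

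## 4. Densities That Are Smooth at a Point

To analyze (2.3) we need to know that sampling alone gives the $\hat\phi_l$ a smooth law. The next lemma is proved in the Appendix.

**Lemma 3.** Suppose that $f\ge1/M$ on $[0,\pi]$ and $p\le\sqrt n/\log n$. Let $Y=(\hat\phi_1,\dots,\hat\phi_{2p})$ and $D=\mathrm{diag}(1,\dots,2p)$. On a suitable probability space there is a $\chi$ such that

$$\mathrm P(\chi\ne1)\le Cn^{-4},\qquad\mathcal I(d)\le C\big(n^{1/2}|d|+p^{3/2}|D^{-1}d|\big)\quad\text{for all }d,$$

where $C$ depends only on $M$.

Extend $f$ to be even and $2\pi$-periodic. Fix $x$ and put $z=e^{ix}$. Consider functions

$$g(y)=g_0+\mathrm{Re}\,G(e^{iy}),\qquad G(w)=\frac{Q(w)}{\prod_{i=1}^k(1-\alpha_iw)},$$

where $g_0$ is real, $Q$ is a polynomial of degree at most $k$ with $Q(0)=0$, and

$$|\alpha_i|<1,\qquad |1-\alpha_iz|\ge1/p.$$

For $\beta>0$, let $\mathcal C=\mathcal C(x,\beta,k,M,p)$ consist of the densities with $1/M\le f\le M$ for which some such $g$ satisfies

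$$|f(y)-g(y)|\le M|e^{iy}-z|^\beta\qquad\text{for all }y.\tag{4.1}$$

When all $\alpha_i$ vanish, $g$ is a trigonometric polynomial and (4.1) is a Hölder condition at the single point $x$. No smoothness is required elsewhere. Nonzero $\alpha_i$ allow, in addition, peaks of width $1/p$ at unknown positions arbitrarily near $x$.

**Theorem 2.** Put $s=(p/n)^{1/2}$. There are $C$ and $p_0$, depending only on $\beta,k,M$, such that for $p_0\le p\le\sqrt n/\log n$, $f\in\mathcal C$ and $t>0$,

$$\mathrm P\Big(|\hat f_n(x;p)-f(x)|>t\,\big(s+p^{-2\beta}/s\big)\Big)\le Ct^{-1/2}+Cn^{-4}.\tag{4.2}$$

If instead $1/M\le f\le M$ and the extended $f$ is analytic near $x$, then (4.2) holds with $e^{-cp}$ in place of $p^{-2\beta}$. In that case $c>0$, $C$ and $p_0$ depend on $f$ and $x$.

Proof: Let $S_j=\hat F_j(x)$. We bound $q$, represent $T$ as an integral of $qB$, and then choose $B$.

*The polynomial $q$.* Let $\frac12\le|\lambda|\le1+1/p$ with $\lambda\ne1$. Apply Lemma 2 to the real and imaginary parts of $d_l=(\lambda/z)^l$, $1\le l\le2p$. By Lemma 3 their seminorms are at most $C(np)^{1/2}=Cp/s$. They move $S$ by combinations of the partial sums of two geometric sequences, and such combinations have rank at most 3. For the complex direction $d$ we have $\tilde d_j=\sum_{l=1}^j\lambda^l$, whence

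$$\tilde d[q^2]=\lambda\,\frac{1-q(\lambda)^2}{1-\lambda}.$$

Therefore, on the event $T\ne0$,

$$|q(\lambda)|\le1+Z(\lambda)\big(p|1-\lambda|\,|T|/s\big)^{1/2},\qquad\mathrm E[\chi Z(\lambda)^{4/3}]\le C.\tag{4.3}$$

This holds for any nonrandom choice of $\theta$.

*The noise.* Let $\Xi(\lambda)=\sum_{l=1}^{2p}(\hat\phi_l-\phi_l)(z/\lambda)^l$. Checking on monomials gives

$$(S-\mathrm ES)[W]=\frac1{2\pi i}\oint_{|\lambda|=1+1/p}W(\lambda)\frac{\Xi(\lambda)}{\lambda-1}\,d\lambda.\tag{4.4}$$

On this circle $\Xi(\lambda)$ is an average of $n$ independent centered variables, each bounded by $4p$ and of variance at most $Cp$. Hence

$$\mathrm E|\Xi(\lambda)|^4\le C(p^2/n^2+p^3/n^3)\le Cs^4.$$

*The bias.* Write $\lambda=ze^{-iy}$ and define

$$\theta=\frac\pi2G(z)+\frac12\int_{-\pi}^\pi\frac{\lambda}{1-\lambda}(f-g)(y)\,dy.$$

The integral converges by (4.1). Since $\mathrm{Re}\,[\lambda/(1-\lambda)]=-\frac12$, we have $1+2\,\mathrm{Re}\,\theta=\pi g(x)=\pi f(x)$. So it is enough to bound $T$.

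Let $r_j$ be the remainder, after the term of degree $j$, of the Taylor series of $G$ evaluated at $z$. From $\phi_lz^l=\frac12\int_{-\pi}^\pi\lambda^lf\,dy$ we obtain

$$(\mathrm ES-\theta)[W]=-\frac\pi2\,r[W]-\frac12\int_{-\pi}^\pi W(\lambda)\frac{\lambda}{1-\lambda}(f-g)(y)\,dy.\tag{4.5}$$

The sequence $(r_j)_{j\ge0}$ satisfies the linear recurrence with characteristic polynomial $\prod(\lambda-\alpha_iz)$. Thus $r[W]=0$ when that polynomial divides $W$.

*The choice of $B$.* Let $K_m(\lambda)=(1+\lambda+\dots+\lambda^{m-1})/m$. With $a=k+\lceil\beta\rceil+1$ and $m=\lfloor(p-k)/a\rfloor$, take

$$B(\lambda)=K_m(\lambda)^a\prod_{i=1}^k\frac{\lambda-\alpha_iz}{1-\alpha_iz}\ \in\mathcal B_p.$$

Put $v(\lambda)=1+p|1-\lambda|$. For $|\lambda|\le1+1/p$ we have $|K_m|\le C/v$, and each factor of the product has modulus at most $v$. Hence $|B|\le Cv^{-\beta-1}$.

By (2.2), $T=\int qB\,d\mu$, where $\mu$ is the sum of the two complex measures that appear in the integrals (4.4) and (4.5). From (4.3),

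$$|T|\le A\big(1+(|T|/s)^{1/2}\big),\qquad A=\int(1+Z)\,v^{1/2}|B|\,d|\mu|.$$

It follows that $|T|\le2A+A^2/s$. By Fubini's theorem, Hölder's inequality and (4.1),

$$\mathrm E[\chi A]\le C\int_0^\pi\Big(\frac{s}{p^{-1}+y}+y^{\beta-1}\Big)(1+py)^{-\beta-1/2}\,dy\le C(s+p^{-\beta}).$$

Markov's inequality and the bound on $\mathrm P(\chi\ne1)$ now give (4.2).

*The analytic case.* Let $F(w)=\sum_{l\ge1}\phi_lw^l$. Then $\mathrm ES[W]$ is given by the integral in (4.4) with $F(z/\lambda)$ in place of $\Xi(\lambda)$. By reflection, $F(z/\lambda)$ continues analytically to a disc $|\lambda-1|\le\eta\le\frac12$. Replace the part of the contour inside this disc by the inner arc of the disc's boundary. The pole that is crossed has residue $\theta=F(z)$ when $W(1)=1$, and again $1+2\,\mathrm{Re}\,\theta=\pi f(x)$.

On the new contour $|\lambda-1|\ge\eta$ and $|F(z/\lambda)|\le Cp$. Take

$$B=K_{\lfloor p/4\rfloor}^2\,\big((1+\lambda)/2\big)^{\lfloor p/2\rfloor}.$$

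This is exponentially small in $p$ on the new contour, and it is at most $Cv^{-2}$ on the circle in (4.4). Hence $\mathrm E[\chi A]\le C(s+e^{-cp})$, and we conclude as before. ∎

The lower bound on $f$ and the condition $p\le\sqrt n/\log n$ were needed only for Lemma 3. If independent $N(0,1/n)$ variables are added to the $\hat\phi_l$, then $\mathcal I(d)\le n^{1/2}|d|$ directly. For that modified estimator the same proof applies with $p_0\le p\le n$ and no lower bound on $f$.

To obtain a result in mean square, compute (2.3) from nine disjoint subsamples of size $\lfloor n/9\rfloor$. Let $\tilde f_n(x;p)$ be the median of the nine values, truncated to $[0,n]$. We compare it with *linear* estimators $n^{-1}\sum L(X_i)$, where $L$ is nonrandom but may depend on $n$, $x$ and the class. These include all window estimators, and also Hart's estimator with nonrandom $(m,\alpha)$.

**Theorem 3.** Let $\beta>1/2$ and $p\asymp n^{1/(2\beta+1)}$.

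(a) Uniformly over $\mathcal C$, we have $\hat f_n(x;p)-f(x)=O_P(n^{-\beta/(2\beta+1)})$ and

$$\mathrm E\big(\tilde f_n(x;p)-f(x)\big)^2=O(n^{-2\beta/(2\beta+1)}).$$

(b) If $k\ge2$ and $M\ge2\pi$, then for large $n$ every linear estimator has maximum mean squared error over $\mathcal C$ at least $c\,n^{-2\beta/(2\beta+1)}\log n$, where $c>0$.

Proof: The first claim is immediate from (4.2), since $s\asymp p^{-\beta}$. The median can err by more than $ts$ only if five of the nine estimates do. This has probability at most $C(t^{-5/2}+n^{-20})$. Integrating over errors up to $n$ proves (a).

For (b), let $r=1-1/p$. The class $\mathcal C$ contains the uniform density and, for each $u$, the density

$$f_u(y)=\pi^{-1}\Big(1+\frac1{2p}\sum_{j\ge1}r^j\cos ju\,\cos jy\Big),$$

since one may take $g=f_u$ with $\alpha_{1,2}=re^{\pm iu}$. Suppose that the maximum risk is $\delta^2<\infty$. Put $L_j=(2/\pi)\int_0^\pi L(y)\cos jy\,dy$ and $\Delta_j=L_j-(2/\pi)\cos jx$.

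The variance at the uniform density gives $\sum L_j^2\le2n\delta^2$. The biases at $f_u$ and at the uniform density differ by $(4p)^{-1}\sum r^j\Delta_j\cos ju$. Parseval's identity in $u$ therefore gives $\sum r^{2j}\Delta_j^2\le Cp^2\delta^2$. Since $\cos^2y+\cos^22y\ge7/16$, it follows for $J\ge2$ that

$$cJ\le\sum_{j\le J}\cos^2jx\le C\delta^2(n+p^2r^{-2J}).$$

Take $J=\lfloor\epsilon p\log n\rfloor$. Because $\beta>1/2$, a small fixed $\epsilon$ makes $p^2r^{-2J}\le n$ for large $n$. Thus $\delta^2\ge c\,p\log n/n$. ∎

The rate in (a) is the minimax rate for Hölder classes (Stone 1980), with no logarithmic loss. If (4.1) holds at every $x$ with the same $k$ and $M$, then $\tilde f_n$ also has mean integrated squared error $O(n^{-2\beta/(2\beta+1)})$. In the analytic case, taking $p$ to be a large multiple of $\log n$ gives the error $O_P((\log n/n)^{1/2})$.

## 5. Densities With Unknown Powers at an Endpoint

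We first check that Theorem 1 applies to (2.4).

**Lemma 4.** If $1/M\le f\le M$, the sequence in (2.4) satisfies (3.1) with $\xi_j=S_j-\mathrm ES_j$, $R=e^{\tau/2}$, $\sigma=cn^{-1/2}$ and $\kappa=C\ell$. The constants depend only on $M$.

Proof: We have $h_j\asymp R^{-2j}/\ell$ and $nh_j\ge c/\ell$. The fourth moment of the binomial law gives

$$(\mathrm E\,\xi_j^4)^{1/4}\le C(nh_j+1)^{1/2}/(nh_j)\le C\ell\,n^{-1/2}R^j.$$

Given the other counts, $n_j$ is binomial with parameters $m$ and $w$, where $m$ is the number of observations outside the other cells. The interval $(1,\pi]$ meets no cell and has probability at least $2/M$. Therefore $w(1-w)\ge ch_j$ and $\mathrm E(1+m)^{-1}\le C/n$.

The conditional density of $n_j+U_j$ is unimodal, and its maximum is at most $C((1+m)h_j)^{-1/2}$. Its total variation is twice that maximum. Averaging and rescaling gives $\mathcal I(u_j)\le C(nh_j)^{1/2}\le Cn^{1/2}R^{-j}$. ∎

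Let $\mathcal E$ be a nonempty closed set of real numbers with $\inf\mathcal E>0$, and fix $M\ge5$. Let $\mathcal F(\mathcal E)$ consist of the densities with $1/M\le f\le M$ and

$$f(y)=f(0)\pm\int_{\mathcal E}y^\rho\,d\nu(\rho),\qquad0\le y\le1,$$

for one choice of sign and some positive measure $\nu$ of mass at most $M$.

Let $\omega$ be the harmonic measure of $\mathcal E$ at 0 in the half-plane $\mathrm{Re}\,\zeta>-\frac12$. That is, $\omega$ is the probability that planar Brownian motion started at 0 meets $\mathcal E$ before leaving the half-plane. Note that $\omega<1$, and put $\gamma=(1-\omega)/2$.

**Theorem 4.** The estimator (2.4) has properties (a) and (b) for every $\epsilon>0$.

(a) For every such $\mathcal E$,

$$\sup_{f\in\mathcal F(\mathcal E)}\big(\mathrm E|\hat\theta_n-f(0)|^{1/2}\big)^2=O(n^{-\gamma+\epsilon}).$$

(b) Suppose that $1/M\le f\le M$ and, as $y\to0$,

$$f(y)=f(0)+\sum_{i=1}^kc_i\,y^{\rho_i}(\log y)^{l_i}+O(y^\beta),$$

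with real $c_i$, $\rho_i>0$, integers $l_i\ge0$ and $\beta>1/2$. Then

$$\big(\mathrm E|\hat\theta_n-f(0)|^{1/2}\big)^2=O(n^{-1/2+1/(2\beta+1)+\epsilon}).$$

(c) The exponent $\gamma$ cannot be improved. Every estimator of $f(0)$ errs by at least $cn^{-\gamma}$ with probability at least $c$ for some $f\in\mathcal F(\mathcal E)$, where $c>0$ is absolute.

Proof: (a) The average of $y^\rho$ over the $j$th cell is $e^{-j\rho\tau}$ times a number in $(0,1]$ that does not depend on $j$. So Theorem 1(a) applies with $\theta=f(0)$ and a measure of mass at most $M$ on $\{e^{-\rho\tau}:\rho\in\mathcal E\}$. It remains to construct $B$. We may assume $\omega+4\epsilon<1$.

For real arguments, the Green function of the half-plane is

$$\mathcal G(\zeta,\rho)=\log\frac{\zeta+\rho+1}{|\zeta-\rho|}.$$

Let $\mathcal E_*=\mathcal E\cap[0,1/\epsilon]$. There is a finite sum $V=\sum a_i\mathcal G(\cdot,\rho_i)$, with $a_i,\rho_i>0$, such that

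$$V\ge1\ \text{ on }\mathcal E_*,\qquad V(0)\le\omega+\epsilon.\tag{5.1}$$

To see this, note that a small closed neighborhood of $\mathcal E_*$ in the line is a finite union of intervals. Its hitting probability equals 1 on those intervals and is the Green potential of a finite measure on them (Port and Stone 1978). As the neighborhood shrinks, the value at 0 decreases to the hitting probability of $\mathcal E_*$, which is at most $\omega$. Approximate the measure weakly by finitely supported measures on the same intervals. The potentials converge at 0, and by lower semicontinuity their minima on $\mathcal E_*$ have lower limit at least 1. A slight rescaling gives (5.1). If $\mathcal E_*$ is empty, take $V=0$.

With $\lambda_i=e^{-\rho_i\tau}$, define

$$A_0(\lambda)=\Big(\frac\lambda R\Big)^{\lceil\epsilon\ell^2\rceil}\prod_i\Big(\frac{R(\lambda-\lambda_i)}{R^2-\lambda_i\lambda}\Big)^{\lceil a_i\ell/4\rceil}.$$

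This is a Blaschke product for the disc $|\lambda|\le R$. At $\lambda=e^{-\zeta\tau}$ with $\zeta\ge0$, the $i$th fraction has modulus

$$\frac{\sinh(|\zeta-\rho_i|\tau/2)}{\sinh((\zeta+\rho_i+1)\tau/2)}.$$

This is at most $e^{-\mathcal G(\zeta,\rho_i)}$, and tends to that value as $\tau\to0$.

It follows that $|A_0(e^{-\rho\tau})|\le n^{-1/4}$ for all $\rho\in\mathcal E$. Here we use (5.1) when $\rho\le1/\epsilon$, and the first factor of $A_0$ otherwise. It also follows that $A_0(1)\ge n^{-\omega/4-\epsilon}$ for large $n$.

Let $A$ be the Taylor polynomial of $A_0$ of degree $p$. Then $\|A\|\le1$, and for $0\le\lambda\le1$,

$$|A(\lambda)-A_0(\lambda)|\le\Big(\sum_{j>p}R^{-2j}\Big)^{1/2}\le C\ell^{1/2}n^{-1/4}.$$

For $B=A/A(1)$, the expression in braces in Theorem 1(a) is therefore at most $C\ell\,n^{-\gamma+2\epsilon}$. The factor $\kappa^2p^3$ is bounded by a power of $\log n$, and $\epsilon$ is arbitrary.

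(b) The cell averages of $y^{\rho_i}(\log y)^{l_i}$ equal $\lambda_i^j$ times a polynomial in $j$ of degree at most $l_i$, where $\lambda_i=e^{-\rho_i\tau}$. They are annihilated by every multiple of

$$B(\lambda)=\lambda^m\prod_{i=1}^k\Big(\frac{\lambda-\lambda_i}{1-\lambda_i}\Big)^{l_i+1},\qquad m=\lfloor\ell^2/(2\beta+1)\rfloor.$$

This polynomial belongs to $\mathcal B_p$ for large $n$. Up to powers of $\ell$, we have $\|B\|^2\le n^{1/(2\beta+1)}$ and $|b[\lambda^iB]|\le n^{-\beta/(2\beta+1)}$ for all $i\le p$. Theorem 1(b) gives the result.

Part (c) is proved in the Appendix. ∎

Lower bounds such as (c) follow a familiar pattern, combining the duality of Donoho and Liu (1991) with complex analysis (compare Polyanskiy, Suresh and Wu 2017). The point of Theorem 4 is that a single ratio of determinants attains the exponent for all $\mathcal E$ simultaneously.

For $\mathcal E=[\rho,\infty)$, the map $\zeta\mapsto\arcsin[(2\zeta+1)/(2\rho+1)]$ carries the slit half-plane onto a strip, and so

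$$\gamma=\pi^{-1}\arccos\frac1{2\rho+1}.$$

At $\rho=1/2$ this is $1/3$, while the usual balance of bias and variance for a histogram gives $1/4$. For countable $\mathcal E$ the rate is $n^{-1/2+\epsilon}$. By (b), the same rate holds for densities bounded above and away from zero that have an expansion to all orders, whatever its signs and exponents. As in Theorem 3, a median over nine subsamples converts these bounds into bounds on root mean squared error.

## 6. Concluding Remarks

Under the conditions above, the $e_p$-transform can be applied to statistical estimates without removing spurious poles, thresholding or penalizing.

Several limits should be kept in mind. The bounds for the unmodified transform hold in probability or for a fractional moment, and our mean square statements use a median. In Section 4 the order $p$ must be chosen according to the smoothness, and the class in Theorem 3 depends on $n$ through the width of the peaks. The exponent $\gamma$ has been obtained only for one-signed mixtures. We do not claim that the factor $p^3$ in Theorem 1, or the condition $\beta>1/2$ in Theorem 3, is best possible.

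## Appendix

**Proof of Lemma 3.** We integrate by parts in the sample points, as in the Malliavin calculus. Since $f\ge1/M$, each observation may be generated as a uniform variable with probability $\pi/M$, and from another law otherwise. Condition on these choices and on the nonuniform observations.

Let $m$ be the number of uniform observations. Set $\chi=0$ if $m<\pi n/(2M)$, an event of exponentially small probability. Otherwise write these observations as $|t_1|,\dots,|t_m|$, with the $t_i$ independent and uniform on the circle.

Let $N=2p$, $c_i=(\cos lt_i)_{l=1}^N$ and $s_i=(\sin lt_i)_{l=1}^N$. Let $\Gamma$ be $2/m$ times the sum of the outer products of the vectors $(c_i,s_i)$, so that $\mathrm E\Gamma=I$. Its sine block is $\Gamma_s=(2/m)\sum s_is_i^{\mathsf T}$. Put

$$\chi=\psi(\|\Gamma-I\|_F^2),$$

where $0\le\psi\le1$ is smooth, equals 1 on $[0,\frac18]$ and vanishes on $[\frac14,\infty)$. Hoeffding's inequality, applied to each entry, gives

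$$\mathrm P\big(\|\Gamma-I\|_F^2>\tfrac18\big)\le CN^2e^{-cn/N^2}\le Cn^{-4}.\tag{A.1}$$

On the support of $\chi$ the eigenvalues of $\Gamma$ lie in $[\frac12,\frac32]$.

Let $h=D^{-1}d$, $u=\Gamma_s^{-1}h$ and $V_i=\chi\,s_i^{\mathsf T}u$. Write $\partial_i=\partial/\partial t_i$. Since $\partial_iY=-Ds_i/n$, we have $\sum V_i\,\partial_iY=-\chi\,(m/2n)\,d$. Integration by parts on the torus gives

$$\mathrm E[\chi\,\partial_dH(Y)]=\frac{2n}m\,\mathrm E[H(Y)\operatorname{div}V].$$

Two further integrations by parts give

$$\mathrm E(\operatorname{div}V)^2=\mathrm E\sum_{i,j}\partial_jV_i\,\partial_iV_j\le\mathrm E\sum_{i,j}(\partial_jV_i)^2 .$$

Now

$$\partial_jV_i=\chi\,\delta_{ij}\,c_i^{\mathsf T}Du+\chi\,s_i^{\mathsf T}\partial_ju+(\partial_j\chi)\,s_i^{\mathsf T}u,$$

where

$$\partial_ju=-\frac2m\,\Gamma_s^{-1}\big(Dc_j\,s_j^{\mathsf T}u+s_j\,c_j^{\mathsf T}Du\big).$$

We bound the sum of squares of each of the three terms on the support of $\chi$.

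The first contributes at most $Cm|Du|^2$. Since $|Dc_j|^2\le N^3$ and $|s_j|^2\le N$, the second contributes at most

$$Cm\sum_j|\partial_ju|^2\le C\big(N^3|h|^2+N|Du|^2\big).$$

For the third, $|\partial_j\chi|\le CN^2/m$, and this derivative vanishes off the event in (A.1). Its expected contribution is at most $CN^4n^{-4}|h|^2$.

Finally, $|Du|\le|d|+2N|(\Gamma_s-I)h|$ on the support of $\chi$, and

$$\mathrm E|(\Gamma_s-I)h|^2\le\frac4m\,\mathrm E\big[|s_1|^2(s_1^{\mathsf T}h)^2\big]\le\frac{2N}m|h|^2 .$$

Since $m\asymp n$, we obtain $\mathrm E(\operatorname{div}V)^2\le C(n|d|^2+N^3|h|^2)$. Averaging over the conditioning proves the lemma. ∎

**Proof of Theorem 4(c).** Let $w$ be a real unit vector of $L^2(0,1)$, and put

$$W(\zeta)=\int_0^1w(y)y^\zeta\,dy,\qquad\delta=\sup_{\mathcal E}|W|\le1.$$

Then $W$ belongs to the Hardy space of the half-plane $\mathrm{Re}\,\zeta>-\frac12$, and $|W|^2$ has integral $2\pi$ over the boundary line.

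Let $\Phi$ be the outer function with boundary modulus $\max(1,|W|)$. Then $|\Phi|\ge\max(1,|W|)$ throughout the half-plane. The Poisson kernel at 0 is at most $2/\pi$, so Jensen's inequality gives $|\Phi(0)|^2\le5$. The function $W/\Phi$ is bounded by 1 everywhere and by $\delta$ on $\mathcal E$. The two-constants theorem therefore gives $|W(0)|\le\sqrt5\,\delta^\omega$.

With $t=n^{-\gamma}/3$, it follows that

$$t\,W(0)\le\frac{\sqrt5}3\,\delta^\omega\,(n^{-1/2})^{1-\omega}<\delta+n^{-1/2}.\tag{A.2}$$

Consider the functions $\int y^\rho d\mu(\rho)+u(y)$, where $\mu$ is a signed measure on $\mathcal E$ of total variation at most 1 and $\|u\|_2\le n^{-1/2}$. They form a convex subset of $L^2(0,1)$ with nonempty interior, whose support function at $w$ is $\delta+n^{-1/2}$. By (A.2) and the separation theorem, this set contains the constant $t$.

Let $\mu=\mu^+-\mu^-$ be the corresponding measure. On $[0,1]$ define

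$$f_0(y)=\frac1\pi-\frac1{10}\int y^\rho d\mu^-,\qquad f_1(y)=\frac1\pi+\frac t{10}-\frac1{10}\int y^\rho d\mu^+,$$

and extend each by a constant on $(1,\pi]$ to a density. Both take values in $[\frac15,\frac25]$, and so belong to $\mathcal F(\mathcal E)$.

Their chi-squared divergence is at most $1/n$. The laws of the two samples are therefore at total variation distance at most $\frac12\sqrt{e-1}<1$. Since $f_1(0)-f_0(0)=t/10$, the result follows. ∎

## References

Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157 245–278.

Baker, G. A. and Graves-Morris, P. (1996). *Padé Approximants*, 2nd ed. Cambridge University Press.

Bessis, D. (1996). Padé approximations in noise filtering. *J. Comput. Appl. Math.* 66 85–88.

Costin, O., Dunne, G. V. and Meynig, M. (2022). Noise effects on Padé approximants and conformal maps. arXiv:2208.02410.

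Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19 633–667.

Epperly, E. N., Lin, L. and Nakatsukasa, Y. (2022). A theory of quantum subspace diagonalization. *SIAM J. Matrix Anal. Appl.* 43 1263–1290.

Gilewicz, J. and Pindor, M. (1999). Padé approximants and noise: rational functions. *J. Comput. Appl. Math.* 105 285–297.

Gonnet, P., Güttel, S. and Trefethen, L. N. (2013). Robust Padé approximation via SVD. *SIAM Rev.* 55 101–117.

Hart, J. D. (1987). ARMA estimators of probability densities with exponential or regularly varying Fourier coefficients. Technical Report No. 2, Department of Statistics, Texas A&M University.

Hart, J. D. (1988). An ARMA type probability density estimator. *Ann. Statist.* 16 842–855.

Hart, J. D. and Gray, H. L. (1985). The ARMA method of approximating probability density functions. *J. Statist. Plann. Inference* 12 137–152.

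Loomis, L. H. (1946). A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52 1082–1086.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Port, S. C. and Stone, C. J. (1978). *Brownian Motion and Classical Potential Theory*. Academic Press, New York.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66 524–533.

Scieur, D., d'Aspremont, A. and Bach, F. (2020). Regularized nonlinear acceleration. *Math. Program.* 179 47–83.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.* 34 1–42.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8 1348–1360.

Wagman, M. L. (2024). Lanczos, the transfer matrix, and the signal-to-noise problem. arXiv:2406.20009.

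Wallin, H. (1974). The convergence of Padé approximants and the size of the power series coefficients. *Applicable Anal.* 4 235–251.

Watson, G. S. (1969). Density estimation by orthogonal series. *Ann. Math. Statist.* 40 1496–1498.
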